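# CellStop: Optimal Certification of ε-Consensus with Short Messages over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately a network can certify that an averaging iteration in $\mathbb R^p$ has reached $\varepsilon$-consensus, when each link may carry $B$ bits in addition to the consensus messages and a false stop is never allowed. The *loss* of a stopping rule is the factor by which it may overstate the disagreement. The radius protocol in the DC-DistADMM algorithm of Khatana and Salapaka has loss of order $\mathcal D$, the bound on the graph diameter. The optimal loss is shown to be of order (i) $\min\{\mathcal D,1+p/B\}$ for anonymous rules that work on networks of every size, and (ii) $\min\{\mathcal D,1+\sqrt{p/B}\}$ on networks of up to $2^{cB}$ agents, for a universal $c>0$. A deterministic rule attains the first bound, and a randomized rule that never stops falsely attains the second. With one short word of $b$ bits per round for $3\mathcal D$ rounds, the worst case over $\mathcal D$ is therefore of order $(p/b)^{1/2}$ and $(p/b)^{1/3}$, respectively. The lower bounds allow unlimited computation on the exact consensus messages.

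*Keywords:* Finite-time termination, push-sum consensus, directed graphs, ADMM, communication lower bounds, optimal transport.

## I. Introduction

Let $n$ agents, joined by a directed graph of diameter at most $\mathcal D$, average vectors in $\mathbb R^p$ by the push-sum iteration [2]:
$$u_i^{k+1}=\sum_j a_{ij}u_j^k,\qquad v_i^{k+1}=\sum_j a_{ij}v_j^k,\qquad w_i^k=u_i^k/v_i^k. \tag{1}$$
Their disagreement is $\Delta^k:=\max_{i,j}\|w_i^k-w_j^k\|$.

The DC-DistADMM algorithm [1] calls (1) at every iteration and must stop it with a guaranteed accuracy. For this purpose it adds one scalar to each message, the radius of [3]:
$$R_i^0=0,\qquad R_i^{k+1}=\max_{j\in\mathcal N_i^-\cup\{i\}}\big\{\|w_i^{k+1}-w_j^k\|+R_j^k\big\}, \tag{2}$$
where $\mathcal N_i^-$ is the set of in-neighbors of $i$. After $\mathcal D$ rounds the ball of radius $R_i^{\mathcal D}$ about $w_i^{\mathcal D}$ contains every $w_j^0$.

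The radius is the length of a path, whereas $\Delta^0$ is a distance. It charges a zigzag between two nearby points as much as a straight line, and so it can be $\mathcal D$ times too large. This article asks whether any certificate of comparable size can tell the two apart.

Existing stopping rules lie at two extremes. The rules with short messages are the radius protocol and the test of each link against a local threshold [4]. Both lose a factor of order $\mathcal D$. Max/min consensus [5] applied to each coordinate sends $2p$ extra scalars, and the convex hull protocol of [3] sends many extra vectors. Exact finite-time averaging [6] avoids the question, but may need a number of rounds of order $n$. No lower bound for the stopping problem appears to be known.

The closest geometric results concern partitions of $\mathbb R^p$. Ball carving [7], [8] gives partitions into cells of diameter $\Gamma$ such that every unit-diameter set meets at most $e^{O(p/\Gamma)}\mathrm{poly}(p)$ cells, and this is nearly optimal among partitions [9], [10]. Those lower bounds do not apply to interactive protocols, in which agents also see their neighbors' vectors.

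The contributions are as follows.

(i) A stopping rule, **CellStop**, is given for directed graphs. It needs no identifiers, leader or shared randomness. Its loss is $O(1+p/B)$ in deterministic form and $O(1+\sqrt{p/B})$ in randomized form. A polynomial-time version is also given (Theorem 1).

(ii) Every rule that never stops falsely has loss $\Omega(\min\{\mathcal D,\sqrt{p/B}\})$, even if the agents know the network (Theorem 2). The proof uses optimal transport to assemble accepted zigzags into an accepted straight line.

(iii) Every anonymous rule that works for all network sizes has loss $\Omega(\min\{\mathcal D,p/B\})$ (Theorem 3).

(iv) These bounds match up to universal constants (Theorem 4). They identify the dimensions in which the radius protocol is optimal.

Several tools are borrowed. The upper bounds use ball carving, the naming of a nearby point by a short label as in [11], and Newman's sampling argument [12]. The pipelined maximum is a directed variant of the idea in [13]. Splicing accepted executions is standard in local certification [14], [15]. Lemma 4 is a discrete analogue of Knothe's proof of the Brunn–Minkowski inequality [16].

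Section II states the problem, Section III describes CellStop, and Section IV gives the bounds. Section V compares them with existing rules and Section VI concludes. The longer proofs are in the Appendix.

## II. Definitions, Problem Formulation and Assumptions

### A. Definitions, Notations and Assumptions

The norm is Euclidean, $\mathcal B(x,r)$ is a closed ball, and $\log$ has base 2. The symbol $\asymp$ means equality up to universal constant factors.

**Assumption 1.** The graph is strongly connected with diameter at most $\mathcal D$. The matrix $A=[a_{ij}]$ is column-stochastic, with $a_{ij}>0$ exactly when $j\in\mathcal N_i^-\cup\{i\}$. All $v_i^0$ are positive.

A graph with such weights is called a *network*. The convex hulls of the states $w_i^k$ are nested, and they shrink to $\sum_i u_i^0/\sum_i v_i^0$ [3]. Hence $\Delta^k$ is nonincreasing, and every agent is within $\Delta^k$ of the limit.

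### B. Problem Formulation

Fix $p$, $\mathcal D$, a tolerance $\varepsilon>0$, a word length $b\ge1$ and a window $T\ge1$. Put $B:=bT$.

**Definition 1 (Monitor).** In round $k=1,\dots,T$, each link $j\to i$ carries the exact pair $(a_{ij}u_j^{k-1},a_{ij}v_j^{k-1})$ and one word of $b$ bits. After round $T$ each agent decides whether to stop. An agent's words and decision are Borel functions of its own states, the weights of its links, what it has received on each link, and finitely many random choices. These choices may be private or shared, and are independent of the initial condition.

**Definition 2 (Soundness and Loss).** A monitor is *sound* if $\Delta^T\le\varepsilon$ whenever all agents stop, for every initial condition and every outcome of the random choices. It has *loss* $\kappa\ge1$ if all agents stop with probability at least $1/2$ whenever $\Delta^0\le\varepsilon/\kappa$.

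**Definition 3 (Optimal Losses).** A monitor is *size-free* if all agents follow the same rule, have no further knowledge of the network, and meet Definition 2 on every network. Let $\kappa_\infty$ be the infimum of the loss of sound size-free monitors. Let $\kappa_N$ be the infimum of the loss of sound monitors for networks with at most $N$ agents. In the latter case the agents may have identifiers and know the entire network.

The problem is to determine $\kappa_\infty$ and $\kappa_N$.

### C. The Radius Protocol

Testing $R_i^{\mathcal D}\le\varepsilon/2$ is sound by the ball property above [1, Lemma 1]. Each increment in (2) is at most $\Delta^0$, so the loss is at most $2\mathcal D$. This remains true when increments are rounded up to multiples of $\varepsilon/(2\mathcal D)$, so words of $O(\log 2\mathcal D)$ bits suffice.

On a bidirectional path carrying two alternating values, $R_i^{\mathcal D}\to\mathcal D\Delta^0$ as $A\to I$. The loss is therefore exactly $2\mathcal D$. The *link test* of [4], which checks $\|w_i^0-w_j^0\|\le\varepsilon/\mathcal D$ on every link, is sound with loss $\mathcal D$.

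## III. The Proposed CellStop Method

A *codebook* is a finite family $\{\Pi_\sigma\}$ of partitions of $\mathbb R^p$ into cells of diameter at most $\varepsilon$. If the two ends of every link lie in a common cell of one partition, then all agents lie in that cell. Errors do not accumulate along paths. The agents need only agree on which partition to use.

Suppose $T\ge3\mathcal D$ and $b\ge2\lceil\log(T+1)\rceil$. Put $L:=\lfloor T/3\rfloor$ and $\beta:=b-\lceil\log(L+1)\rceil$. A label $\sigma$ consists of $L$ digits of $\beta$ bits each, so it has $\beta L\ge B/10$ bits.

> **Algorithm 1: CellStop at agent $i$**
>
> 1. *Propose* a label $\sigma_i$, using only $w_i^0$.
> 2. *Elect* the lexicographically largest proposal $\sigma^*$ ($\mathcal D+L$ rounds).
> 3. *Verify:* raise a flag if, for some in-neighbor $j$, the points $w_i^0$ and $w_j^0$ lie in different cells of $\Pi_{\sigma^*}$.
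> 4. *Flood* the flags ($\mathcal D$ rounds). Stop if no flag was seen.

The algorithm takes $2\mathcal D+L\le T$ rounds. Step 3 needs no communication, because $w_j^0$ is the ratio of the two quantities received from $j$ in round 1.

### A. Election with Short Words

**Lemma 1.** Under Assumption 1, all agents can learn $\sigma^*$ in $\mathcal D+L$ rounds, broadcasting one $b$-bit word per round.

*Proof:* See Appendix A.

It follows that all agents reach the same decision, and that a stop implies $\Delta^0\le\varepsilon$ whatever labels were proposed.

### B. Codebooks

**Lemma 2.** Let $\varepsilon=2$ and $0<\delta\le1/4$. For a universal constant $C_1$, there are codebooks of $M$ partitions with the following properties.

(a) $\log M\le C_1(p\delta+\log 2p)$, and a deterministic rule maps each $x$ to a partition in which $\mathcal B(x,\delta)$ lies in one cell.

(b) For any given $N$, $\log M\le C_1(p\delta^2+\log 2pN)$, and a randomized rule maps each $x$ to a partition. Any fixed set of at most $N$ points of $\mathcal B(x,\delta)$ lies in one of its cells with probability at least $1-1/(2N)$.

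(c) If $\delta=1/(2J^{3/2})$ for an integer $J\ge4$, then the property in (a) holds with $\log M\le\log J+C_1(p/J)\log 2p$. Proposals and cells are computable in $\mathrm{poly}(p,J)$ arithmetic operations.

*Proof:* See Appendix B.

## IV. Optimality Results for CellStop

### A. Upper Bounds

**Theorem 1 (Loss of CellStop).** There is a universal constant $C$ such that the following holds for $T\ge3\mathcal D$ and $b\ge C\log 2pT$. CellStop is sound, and with a suitable codebook it is:

(a) deterministic and size-free, with loss at most $C(1+p/B)$;

(b) privately randomized, with loss at most $C(1+\sqrt{p/B})$ on networks of at most $N$ agents, for any given $N\le2^{B/C}$;

(c) deterministic, size-free and polynomial-time, with loss at most $C\big(1+(p\log(2p)/B)^{3/2}\big)$.

*Proof:* Scale so that $\varepsilon=2$, and let $c>0$ be a small universal constant. In the three parts of Lemma 2 take, respectively,
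$$\delta=\min\{\tfrac14,\,cB/p\},\qquad \delta=\min\{\tfrac14,\,c\sqrt{B/p}\},\qquad J=\max\{4,\lceil p\log(2p)/(cB)\rceil\}.$$
For large $C$ this gives $\log M\le B/10$, so the labels fit.

Suppose $\Delta^0\le\delta$. In (a) and (c), every proposal places all agents in one cell. In (b), a union bound over the proposers shows that this holds with probability at least $1/2$. No flag is then raised, so the loss is at most $2/\delta$. ∎

### B. Lower Bounds

The consensus messages are real vectors and could carry information across the network at no charge. The next lemma closes this channel for any prescribed number of rounds.

**Lemma 3 (Frozen networks).** Let $\mathcal T$ be a finite tree of diameter at most $\mathcal D-2$. There is a network with symmetric weights and one group of $T+1$ agents for each vertex of $\mathcal T$. Two groups are joined, by a single bidirectional link, exactly when their vertices are adjacent. The weights within a group depend only on the degree of its vertex, and all links between groups have the same weight.

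Moreover, each assignment $x=(x_a)_{a\in\mathcal T}$ of vectors has an associated initial condition, with $v^0\equiv1$, such that:

1. $\Delta^0\le2\operatorname{diam}x$ and $\Delta^T\ge\operatorname{diam}x$;
2. through round $T$, the push-sum data seen by group $a$ depend only on the values of $x$ at $a$ and its neighbors.

*Proof:* See Appendix C.

**Theorem 2 (Lower bound for all monitors).** For all $p,\mathcal D,b,T$ and $N\ge\mathcal D(T+1)$,
$$\kappa_N\ge\tfrac1{60}\min\{\mathcal D,\sqrt{p/B}\}.$$

*Proof:* See Appendix D.

**Theorem 3 (Lower bound for size-free monitors).** For all $p,\mathcal D,b,T$,
$$\kappa_\infty\ge\tfrac1{220}\min\{\mathcal D,\ p/B\}.$$

*Proof:* See Appendix E.

**Remark 1.** Both bounds already hold on undirected graphs with symmetric weights. They do not conflict with exact finite-time averaging, because the networks used have more than $T$ agents.

**Remark 2.** The bounds measure the cost of certainty. If randomness is shared and a small probability of a false stop is accepted, a Johnson–Lindenstrauss projection [17] replaces $p$ by $O(\log N)$.

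### C. The Optimal Loss

**Theorem 4 (Optimal loss).** Let $T\ge3\mathcal D$ and $b\ge C\log 2pT$, with $C$ as in Theorem 1. Then
$$\kappa_\infty\asymp\min\{\mathcal D,\ 1+p/B\}.$$
For $\mathcal D(T+1)\le N\le2^{B/C}$,
$$\kappa_N\asymp\min\{\mathcal D,\ 1+\sqrt{p/B}\}.$$

*Proof:* For the upper bounds, use the better of Theorem 1 and the link test. For the lower bounds, use Theorems 2 and 3 together with $\kappa\ge1$. ∎

**Remark 3.** Take $T=3\mathcal D$ and $p\ge b$. Theorem 4 gives $\kappa_\infty=O((p/b)^{1/2})$ and $\kappa_N=O((p/b)^{1/3})$, with no dependence on $\mathcal D$. These orders are attained when $\mathcal D\asymp(p/b)^{1/2}$ and $\mathcal D\asymp(p/b)^{1/3}$, respectively. Once $\mathcal D\ge p/b$, both losses are bounded by a constant.

**Remark 4.** To use CellStop in DC-DistADMM, set $\varepsilon$ to the current tolerance $\eta$ and restart the monitor every $T$ rounds. On stopping, the agents are within $\eta$ of each other and of the average, as the consensus step of [1] requires. Let $k_0$ be the first round with $\Delta^{k_0}\le\eta/\kappa$. The deterministic versions stop by round $k_0+2T$. The randomized version takes at most $k_0+3T$ rounds in expectation.

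## V. Comparison with Existing Stopping Rules

Table I lists proved guarantees for windows of $O(\mathcal D)$ rounds. The CellStop rows assume the hypotheses of Theorem 1 with $T=3\mathcal D$.

**Table I: Sound stopping rules**

| Rule | Extra message per round | Loss |
|---|---|---|
| Convex hull [3] | up to $n$ vectors | $1$ |
| Coordinatewise max/min [5] | $2p$ reals | at most $\sqrt p$ |
| Link test [4], with a flag | one bit | $\mathcal D$ |
| Radius [1], [3] | one scalar | $2\mathcal D$ |
| CellStop (a) | $b$ bits | $O(1+p/(b\mathcal D))$ |
| CellStop (b) | $b$ bits | $O(1+\sqrt{p/(b\mathcal D)})$ |
| CellStop (c) | $b$ bits | $O(1+(p\log(2p)/(b\mathcal D))^{3/2})$ |

By Theorem 4, the radius protocol is optimal in order among size-free monitors when $p$ is at least of order $b\mathcal D^2$. It is optimal among all monitors when $p$ is at least of order $b\mathcal D^3$. Below these thresholds CellStop improves on it by a factor that grows with the distance from the threshold.

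## VI. Conclusion and Future Work

The loss of a sound stopping rule for vector consensus has been determined up to constants in two regimes. The factor $\mathcal D$ lost by the radius protocol is unavoidable in high dimension and avoidable in lower dimension.

Three questions remain open.

- The optimal codebooks are obtained by a probabilistic argument, and no efficient way to evaluate them is given. The polynomial-time version has a weaker exponent.
- The networks in Theorem 3 are exponentially large. For deterministic monitors on networks of polynomial size, the results leave a gap between $\sqrt{p/B}$ and $p/B$.
- The lower bounds are worst cases over the weights allowed by Assumption 1, and they use weak links. They are not claimed for a prescribed rule such as equal-neighbor weights.

## Appendix

### A. Proof of Lemma 1

Order strings lexicographically, with a proper prefix smaller than its extensions. Each agent keeps a *published* string $s_i$, initially empty, and its out-neighbors keep copies of it.

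In each round, agent $i$ forms the largest string $t_i$ among $\sigma_i$, $s_i$ and the published strings of its in-neighbors. If $t_i=s_i$, it broadcasts position $0$. Otherwise, let $j$ be the first position at which $s_i$ differs from $t_i$ or has ended. The agent replaces $s_i$ by the first $j$ digits of $t_i$, and broadcasts $j$ together with the $j$th digit. This word has $b$ bits and suffices to update the copies.

Published strings never decrease and never exceed $\sigma^*$. Consequently, once $s_i$ begins with a given prefix of $\sigma^*$, it always does.

Let agent $i$ be at distance $d$ from a proposer of $\sigma^*$. We show by induction on $d+j$ that after round $d+j$, the string $s_i$ begins with the first $j$ digits of $\sigma^*$. Before that round, $s_i$ begins with the first $j-1$ digits. The string $t_i$ begins with the first $j$ digits, either because $d=0$ or by the induction hypothesis for the predecessor of $i$ on a shortest path. The update therefore supplies digit $j$ if it is missing. Taking $j=L$ finishes the proof. ∎

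### B. Proof of Lemma 2

*Random partitions.* Choose $q_1,q_2,\dots$ independently and uniformly in $[0,8)^p$. The points of $q_k+8\mathbb Z^p$ are the *centers* of rank $k$. Assign each point of $\mathbb R^p$ to the center of lowest rank within distance 1 of it. Almost surely this defines a partition, with cells of diameter at most 2. In any set of positive volume contained in a ball of radius 2, the first center is uniformly distributed.

Let $h=1/(100p)$ and $K=\lceil4\sqrt p/h\rceil$. Every point is within $h$ of the grid $(8/K)\mathbb Z^p$, which has $K^p$ points per period. For a parameter $t\in(0,1]$, put
$$\delta'=\delta+2h,\qquad s=h+t\delta'+\delta'^2<\tfrac12 .$$

Let $U$ be uniform in $\mathcal B(a,r)$ with $r\ge1/2$, and let $\|a-a'\|\le\delta'$. For a unit vector $e$, the cap $\{\langle U-a,e\rangle>rt\}$ lies in a ball of radius $r\sqrt{1-t^2}$. Take $e$ along $a-a'$. Outside the cap, $\|U-a'\|^2\le r^2+2rt\delta'+\delta'^2$. Hence
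$$\Pr\big(\|U-a'\|>r+s-h\big)\le(1-t^2)^{p/2}. \tag{3}$$

Let $x',y'$ be grid points with $\|x'-y'\|\le\delta'$. Call a partition *admissible* for $x'$ if the first center $q$ in $\mathcal B(x',1+s)$ lies in $\mathcal B(x',1-s)$. This has probability
$$\pi=\Big(\frac{1-s}{1+s}\Big)^p\ge e^{-3ps}.$$
An admissible partition *serves* $y'$ if, in addition:

- $q$ is the first center in $\mathcal B(x',1+s)\cup\mathcal B(y',1+h)$;
- $q\in\mathcal B(y',1-h)$.

In that case all of $\mathcal B(y',h)$ is assigned to $q$.

The first condition is independent of the position of $q$. By (3) with $a=y'$ and $r=1+h$, it fails with probability at most $(1-t^2)^{p/2}$. Given admissibility, (3) with $a=x'$ and $r=1-s$ gives the same bound for the second condition. When $t=1$, both conditions follow from admissibility by the triangle inequality.

*Sampling a codebook.* Let $0<\eta\le1$ satisfy $\eta\ge(1-t^2)^{p/2}$, and draw
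$$M=\lceil24p\ln(2K)/(\eta\pi)\rceil$$
independent partitions. By the Chernoff bounds, the probability that some $x'$ has fewer than $M\pi/2$ admissible partitions is at most $K^pe^{-M\pi/8}$. The probability that, for some pair $x',y'$, more than $4\eta M\pi$ admissible partitions fail to serve $y'$ is at most $K^{2p}e^{-2\eta M\pi/3}$. The sum is less than 1, so fix a codebook for which neither event occurs. It satisfies
$$\ln M\le3ps+\ln(1/\eta)+O(\log 2p).$$
An agent at $x$ rounds it to a nearest grid point $x'$. Every $y\in\mathcal B(x,\delta)$ lies within $h$ of a grid point $y'$ with $\|x'-y'\|\le\delta'$.

*Part (a).* Take $t=\eta=1$ and propose the first admissible partition. It serves every such $y'$ with the same center, and $ps\le2p\delta+1$.

*Part (b).* Take $\eta=1/(16N^2)$ and $t=\min\{1,\sqrt{2\ln(1/\eta)/p}\}$. Propose a uniformly random admissible partition. It fails to serve a given $y'$ with probability at most $8\eta=1/(2N^2)$, and a union bound covers $N$ points. The bound on $M$ follows from $pt\delta'\le p\delta'^2+\frac12\ln(1/\eta)$.

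*Part (c).* Rescale so that $\varepsilon=2\sqrt p$ and $\delta=\sqrt p/(2J^{3/2})$. For a shift $\alpha\in\{0,1/J,\dots,(J-1)/J\}$, let $n(y)=\lfloor y-\alpha\mathbf 1\rfloor\in\mathbb Z^p$.

Call a coordinate of $x$ *unsafe* if its distance from $\alpha+\mathbb Z$ is less than $1/(2J)$. Each coordinate is unsafe for at most one shift, so some $\alpha$ has at most $p/J$ unsafe coordinates. If $\|y-x\|\le\delta$, at most $4J^2\delta^2=p/J$ coordinates move by $1/(2J)$ or more. Thus $n(y)$ and $n(x)$ differ in at most $f=\lfloor2p/J\rfloor$ coordinates, and by at most $\delta+1$ in each.

Choose a prime $q\in(2p+2,4p+4]$. The label consists of $\alpha$ and the $2f$ residues $\sum_{k=1}^p k^j n_k(x)\bmod q$, for $1\le j\le2f$. These are Reed–Solomon parity checks. They determine any error pattern of weight at most $f$, and it can be found in polynomial time [18].

Given a label and any $y$, correct $n(y)$ by such a pattern, lifted to $(-q/2,q/2)^p$, to obtain $\hat n(y)$. Form one cell from all points that have the same $\hat n$ and lie within $\sqrt p$ of $\hat n+(\alpha+\frac12)\mathbf 1$. Make all other points singletons. These cells have diameter at most $\varepsilon$. Every $y\in\mathcal B(x,\delta)$ has $\hat n(y)=n(x)$ and lies within $\sqrt p/2+\delta\le\sqrt p$ of the corresponding point. ∎

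### C. Proof of Lemma 3 and Its Consequences

Index the agents of a group by $0,\dots,T$, and call agent $0$ its *port*. Let $\mathsf L_0$ be the Laplacian of the path on these indices, and put
$$Q=\tfrac12\big(I-\tfrac14\mathsf L_0\big)+\tfrac1{2(T+1)}\mathbf 1\mathbf 1^\top .$$
This matrix is positive, symmetric and stochastic. Its eigenvectors have entries $\cos(\pi j(r+\frac12)/(T+1))$, for $0\le j,r\le T$. The eigenvalues are distinct, and no eigenvector vanishes at $r=0$. Hence the rows $e_0^\top Q^k$, $0\le k\le T$, are linearly independent.

There is therefore a vector $g^0\in\mathbb R^{T+1}$ for which the sequence $g^{k+1}=Qg^k+e_0$ satisfies $e_0^\top g^k=0$ for $0\le k\le T$.

Let $\mathsf L_{\mathcal T}$ be the Laplacian of the tree, and set
$$A=I\otimes Q-\theta\,\mathsf L_{\mathcal T}\otimes e_0e_0^\top .$$
With $d$ the maximum degree of $\mathcal T$, choose $\theta>0$ so that $\theta d<Q_{00}$ and $2\theta d\|g^0\|_\infty\le1$. Then $A$ is symmetric and stochastic, and its graph has diameter at most $\mathcal D$. Also $v^k\equiv1$.

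Put $f_a=\sum_{a'\sim a}(x_{a'}-x_a)$, and start agent $r$ of group $a$ at $x_a+\theta g_r^0f_a$. We claim that
$$w_{a,r}^k=x_a+\theta g_r^kf_a,\qquad 0\le k\le T.$$
If this holds at time $k$, every port is at its value $x_a$. The links between groups then add $\theta f_a$ to port $a$, which is exactly the recursion for $g^{k+1}$.

The formula proves property 2, and it gives $\Delta^T\ge\operatorname{diam}x$ because the ports do not move. Property 1 then follows from $\|f_a\|\le d\operatorname{diam}x$. ∎

*Consequences.* Fix a sound monitor with loss $\kappa$, and a number $r>0$. Choose units so that $\varepsilon=2\kappa r$. A *run* is an assignment together with the values of all random choices. It is *accepting* if all agents stop. Lemma 3 gives:

- **(S)** every accepting run has $\operatorname{diam}x\le2\kappa r$;
- **(L)** an assignment with $\operatorname{diam}x\le r$ is accepted with probability at least $1/2$.

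Consider a tree edge whose two ends have the same value. Its *interface* is that value together with its *transcript*, the $2B$ bits that cross it.

Suppose two accepting runs have the same shared randomness and the same interface at an edge. Take the values and private choices on one side from the first run, and those on the other side from the second. By property 2 and induction on the rounds, every agent sees exactly what it saw in its original run. This *spliced* run is therefore accepting.

### D. Proof of Theorem 2

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, $W_2$ the quadratic Wasserstein distance, and $\mathrm{KL}$ the relative entropy in nats. Talagrand's inequality [19] states that every probability measure $\nu$ satisfies
$$W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma). \tag{4}$$

Put $\chi=\min\{\mathcal D,\sqrt{p/B}\}$. Since $\kappa\ge1$, we may assume $\chi>60$. Let $\ell=\lfloor\chi/6\rfloor$ and $r=4\sqrt p$. Apply Lemma 3 to the path
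$$0^-,\,0^+,\,1^-,\,1^+,\,\dots,\,\ell^-,\,\ell^+ .$$
Its diameter is $2\ell+1\le\mathcal D-2$, and the network has at most $\mathcal D(T+1)$ agents. Let $e_t$ be the edge $t^-t^+$.

*Step 1: accepted zigzags.* For $\omega=(c,g)$, give both $t^-$ and $t^+$ the value $X_t=c+(-1)^tg$. Draw $g\sim\gamma$ and, independently, $c$ uniformly in $[-\Lambda,\Lambda]^p$. Take $\Lambda$ so large that $(1+2\sqrt p/\Lambda)^p\le2$.

With probability at least $3/4$ we have $\|g\|\le2\sqrt p$, and then the assignment has diameter at most $r$. By (L) and Fubini's theorem, all random choices of the monitor can be fixed so that the event
$$E=\{\|g\|\le2\sqrt p\text{ and the run is accepting}\}$$
has probability at least $3/8$. Let $\mu$ be the law of $\omega$ conditioned on $E$. Write $S_t(\omega)=(X_t,m_t)$ for the interface at $e_t$.

*Step 2: an interface says little about $g$.* Let $\upsilon$ be the uniform law on $[-\Lambda-2\sqrt p,\Lambda+2\sqrt p]^p$. Under $\mu$, the pair $(g,X_t)$ has density at most $16/3$ with respect to $\gamma\otimes\upsilon$. The chain rule gives
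$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(g\mid X_t)\,\|\,\gamma\big)\le\ln(16/3).$$
Conditioning also on $m_t$ increases the left side by the mutual information $I(g;m_t\mid X_t)\le2B\ln2$. Thus $\nu_S:=\mathrm{law}(g\mid S_t=S)$ satisfies $\mathbb E\,\mathrm{KL}(\nu_S\|\gamma)\le4B$.

Let $\check\nu_S$ be the image of $\nu_S$ under $g\mapsto-g$. Since $\gamma$ is symmetric, the triangle inequality and (4) give
$$\mathbb E\,W_2(\nu_S,\check\nu_S)^2\le4\,\mathbb E\,W_2(\nu_S,\gamma)^2\le32B. \tag{5}$$

*Step 3: reversing $g$ at each interface.* For each $S$, choose a coupling $(g,g')$ with both marginals $\nu_S$ and with $\mathbb E\|g+g'\|^2=W_2(\nu_S,\check\nu_S)^2$. Optimal couplings can be chosen measurably in $S$ [20, Corollary 5.22].

Draw $\omega_1\sim\mu$. Given $\omega_t=(c_t,g_t)$ with $t<\ell$, draw $g_{t+1}$ from the coupling for $S_t(\omega_t)$, conditioned on its first component being $g_t$. Set $c_{t+1}=X_t(\omega_t)-(-1)^tg_{t+1}$.

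The pair $(S_t(\omega_t),g_{t+1})$ has the law of $(S_t,g)$ under $\mu$. Therefore $\omega_{t+1}\sim\mu$, and $S_t(\omega_{t+1})=S_t(\omega_t)$ almost surely. By (5),
$$\mathbb E\|g_t+g_{t+1}\|^2\le32B. \tag{6}$$

*Step 4: the spliced run is nearly straight.* Splice $\omega_1,\dots,\omega_\ell$ at the edges $e_1,\dots,e_{\ell-1}$. The resulting run is accepting almost surely. Its values satisfy $x_t-x_{t-1}=2V_t$, where $V_t=(-1)^tg_t$.

By (6), $\|V_t-V_1\|_{L^2}\le(t-1)\sqrt{32B}$. The law of $g_1$ has density at most $8/3$ with respect to $\gamma$, so (4) gives $\|V_1\|_{L^2}\ge\sqrt p-\sqrt2$. Hence
$$\|x_\ell-x_0\|_{L^2}\ge2\ell(\sqrt p-\sqrt2)-\ell(\ell-1)\sqrt{32B}\ge2\ell\sqrt p-\ell^2\sqrt{32B}\ge\ell\sqrt p .$$
The last step uses $\ell\le\frac16\sqrt{p/B}$.

On the other hand, (S) gives $\|x_\ell-x_0\|\le8\kappa\sqrt p$ almost surely. Thus $\kappa\ge\ell/8\ge\chi/60$. ∎

### E. Proof of Theorem 3

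Let $H$ denote Shannon entropy in nats.

**Lemma 4.** For every finitely supported random vector $V\in\mathbb Z^p$, there is a jointly distributed $Z\in\{0,1\}^p$ such that
$$H(V+Z)\ge H(V)+p(\ln2)\,e^{-H(V)/p}.$$

*Proof:* Let $\alpha_k$ be a most likely value of $V_k$ given $V_{<k}$. Set $Z_k=0$ if $V_k<\alpha_k$ and $Z_k=1$ if $V_k>\alpha_k$. If $V_k=\alpha_k$, let $Z_k$ be a fresh fair bit.

Then $Z_k=0$ exactly when $V_k+Z_k\le\alpha_k$. So $V+Z$ determines $(V,Z)$, one coordinate at a time, and
$$H(V+Z)=H(V)+(\ln2)\sum_k\Pr(V_k=\alpha_k).$$
The largest atom of a law with entropy $h$ has mass at least $e^{-h}$. Two applications of Jensen's inequality now give
$$\sum_k\Pr(V_k=\alpha_k)\ge\sum_ke^{-H(V_k\mid V_{<k})}\ge p\,e^{-H(V)/p}. \qquad∎$$

Put $\chi=\min\{\mathcal D,p/B\}$, and assume $\chi>220$. Let $\ell=\lfloor\chi/5\rfloor$ and $r=\sqrt p$.

*Step 1: the tree.* The root is an *entry* of level 0. Each entry of level $j<\ell$ has $2^p$ children, called *exits*, indexed by $z\in\{0,1\}^p$. Each exit has one child, which is an entry of level $j+1$. The diameter is $4\ell\le\mathcal D-2$.

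Apply Lemma 3, numbering the links in the same way at all corresponding agents of each level. A size-free monitor cannot distinguish the subtrees below two exit–entry edges of the same level. So if two such edges have the same interface in two accepting runs with the same shared randomness, the subtree below one can be spliced in below the other.

For $c\in\{1,\dots,\Lambda\}^p$, give the root the value $c$. Give each exit of index $z$, and its child, the value $c+z$. This assignment has diameter $r$. Choose $\Lambda$ so that $(1+1/\Lambda)^p\le2$.

By (L), the shared randomness can be fixed so that at least half of these vectors $c$ have an accepting run. Let $\Omega$ be the set of such $c$, and fix one accepting run $\rho(c)$ for each.

*Step 2: random splicing.* Draw $c_0$ uniformly from $\Omega$, and let $a_0$ be the root. We construct random pairs $(c_j,a_j)$, with $c_j$ uniform on $\Omega$ and $a_j$ an entry of level $j$. They will satisfy the following invariant: some accepting run has root value $c_0$ and contains, at level $j$, a copy of the subtree of $a_j$ in $\rho(c_j)$.

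Given stage $j$, apply Lemma 4 to the conditional law of $c_j$ given $c_0$, obtaining $z$. Let $a'$ be the entry reached from $a_j$ through exit $z$. Let $(x,m)$ be the interface just above $a'$ in $\rho(c_j)$, so that $x=c_j+z$.

Draw $(c_{j+1},a_{j+1})$ from the conditional law of $(c_j,a')$ given $(x,m)$, conditionally independently of all earlier variables. Then $c_{j+1}$ is uniform on $\Omega$, and the interface above $a_{j+1}$ in $\rho(c_{j+1})$ is again $(x,m)$. Splicing at this edge preserves the invariant.

*Step 3: entropy growth.* Put $h_j=H(c_j\mid c_0)/p$, so that $h_0=0$. Lemma 4 and Jensen's inequality give
$$H(x\mid c_0)\ge p\big(h_j+(\ln2)e^{-h_j}\big).$$
By data processing, $I(c_0;c_{j+1})\le I(c_0;x,m)\le I(c_0;x)+2B\ln2$. Also
$$H(c_{j+1})\ge p\ln\Lambda-\ln2,\qquad H(x)\le p\ln(\Lambda+1)\le p\ln\Lambda+\ln2 .$$
Together these yield $H(c_{j+1}\mid c_0)\ge H(x\mid c_0)-(2B+2)\ln2$, and hence
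$$h_{j+1}\ge h_j+(\ln2)\big(e^{-h_j}-4B/p\big). \tag{7}$$

The right side of (7) is increasing in $h_j\ge0$. For $j\le\ell$, the number $y=1+j/3$ is at most $p/(8B)$. So $h_j\ge\ln y$ implies
$$h_{j+1}\ge\ln y+\frac{\ln2}{2y}\ge\ln\big(y+\tfrac13\big).$$
By induction, $e^{h_\ell}\ge1+\ell/3\ge\chi/15$.

*Step 4: soundness limits the entropy.* The value of $a_\ell$ in $\rho(c_\ell)$ lies in $c_\ell+\{0,1\}^p$. The invariant and (S) therefore give $\|c_\ell-c_0\|\le(2\kappa+1)\sqrt p$.

The unit cubes centered at the lattice points of this ball lie in a ball of radius $(2\kappa+\frac32)\sqrt p$. A ball of radius $R$ has volume at most $(R\sqrt{2\pi e/p})^p$. Hence
$$e^{h_\ell}\le\sqrt{2\pi e}\,\big(2\kappa+\tfrac32\big)\le14.5\,\kappa .$$
Comparison with Step 3 gives $\kappa\ge\chi/220$. ∎
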